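# Tight Lower Bounds for the Class Cover Problem on Samples from Touching Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The class cover problem of Cannon and Cowen asks for the fewest blue-centered balls of a common radius that contain all blue points and no red ones. We show that on random data the optimum degenerates as soon as the classes touch. Fix $d\ge2$ and a distribution in Euclidean $\mathbb R^d$ with bounded density and bounded support. Assume that the density is bounded below on some ball in which both colors have positive probability. Then every class cover of $n$ samples uses all but $O(n^{2/(d+1)})$ blue points, in probability, and its classifier calls almost everything red. This holds even for noise-free, linearly separable data. With high probability a $1-o(1)$ fraction of the blue points is still needed when $cn^{(d-1)/(d+1)}$ points may be misclassified, for a small constant $c$. Both exponents are attained by a cube cut in half by a hyperplane.

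## 1 Introduction

Many classifiers keep a few training points as prototypes and discard the rest. Cannon and Cowen [4] turned one such rule into an optimization problem. Let $B$ be a set of $n_b$ blue points and $R$ a set of red points, with $|B|+|R|=n$. A *class cover* is a set $S\subseteq B$ with

$$\max_{v\in B}\operatorname{dist}(v,S)<\min_{v\in R}\operatorname{dist}(v,S),$$

and the problem is to minimize $|S|$. They gave a $(\ln n+1)$-approximation algorithm and a nearly matching hardness result. They proposed to build classifiers from class covers, and to read the optimum as a measure of separation. They also warned that mislabeled points can inflate the optimum, and suggested tolerating a few violations.

We ask how small the optimum can be on sampled data, since this limits what any algorithm can deliver. Fix $d\ge2$. Draw $n$ independent colored points in Euclidean $\mathbb R^d$, with blue density $f_B$ and red density $f_R$, where $\int(f_B+f_R)=1$. **Throughout, $f_B$ and $f_R$ are bounded and have bounded support.** If the supports are at distance $\gamma>0$, a $\gamma$-net of $B$ is a class cover of size $O(\gamma^{-d})$ (compare [8]). We study the opposite situation.

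Say that the classes *touch* if there are an open ball $D$ and $\kappa>0$ such that $f_B+f_R\ge\kappa$ almost everywhere on $D$, and both $\int_Df_B$ and $\int_Df_R$ are positive. For example, take the uniform distribution on a bounded connected open set, with any measurable coloring that gives both colors positive volume. By connectedness some ball carries both colors, so the classes touch.

Let $\mathbb B(x,r)$ denote an open ball, and put $U(S,\alpha)=\bigcup_{w\in S}\mathbb B(w,\alpha)$. A *violation* of $(S,\alpha)$ is a blue point outside $U(S,\alpha)$ or a red point inside it. Let $V(\alpha)$ be the least number of violations over all $S\subseteq B$. Let $k_t$ be the least size of a set $S\subseteq B$ that has at most $t$ violations at some radius. Thus $k_0$ is the class cover optimum. Put

$$\beta=\frac{d-1}{d+1},\qquad \Phi(\alpha)=\min\left\{n^2\alpha^{d+1},\ \Big(\frac{n}{\min(\alpha,1)}\Big)^{\beta}\right\}.$$

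We write "whp" for "with probability tending to one", and $\omega$ for any sequence tending to infinity.

**Our results.** For every fixed distribution whose classes touch, the following hold whp, with constants depending on the distribution.

- $V(\alpha)=\Omega(\Phi(\alpha))$ for all $\alpha\ge\omega n^{-2/(d+1)}$ simultaneously (Theorem 3.7).
- $k_0\ge n_b-\omega n^{2/(d+1)}$. Moreover $k_t\ge n_b-O((n^2t^d)^{1/(d+1)})=(1-o(1))n_b$ if $t\to\infty$ and $t\le cn^\beta$ (Theorem 3.8).
- For every class cover, the classifier of [4] calls a fresh point red with probability $1-o(1)$ (Corollary 4.1).

So on these inputs no algorithm, even an exact one, improves on the trivial answer $S=B$ by more than a factor $1+o(1)$. No mislabeled point is needed for this. For a halved cube we prove matching upper bounds. There $k_t$ drops from $(1-o(1))n_b$ to $O(n^\beta)$ as $t$ grows from a small multiple of $n^\beta$ to a large one.

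Earlier probabilistic work concerns the variant in which each ball has its own radius. Priebe, DeVinney and Marchette [11] found the distribution of its optimum for uniform data on an interval. Laws of large numbers were proved on the line [6] and in higher dimensions [5]. Gottlieb, Sharabi and Weiss [9] proved that a classifier with individual radii is consistent for atomless distributions with piecewise continuous, noise-free labels. They also gave a special point set on which ball covers need every point. We know of no earlier analysis of the common-radius optimum on samples from touching classes.

The proof rests on one observation. A blue point closely flanked by red points confines the center of its ball to a region of volume $O(1/n)$. With constant probability that region contains no sample point. The work is to find many such traps for an arbitrary measurable boundary, and for all radii at once. The dimensions of the traps are those of the caps used for random polytopes [1]. We also borrow an entropy argument from set estimation [10], and the sliding paraboloids of elliptic regularity theory [3].

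Section 2 reduces the problem to a local one. Section 3 proves the lower bounds and their tightness. We end with consequences for classification and with open problems.

## 2 Reduction to local instances

Assume that the classes touch. We first pass to noise-free Poisson data.

**Proposition 2.1** *There are a measurable $K\subset D$ with $0<\operatorname{vol}K<\operatorname{vol}D$ and constants $\nu,\Lambda>0$ such that the sample can be coupled with independent Poisson processes $T$ and $G$ as follows. The process $T$ has constant intensity $\nu n$ on $D$, and $X=T\cup G$ has intensity at most $\Lambda\nu n$. Whp $T\subseteq B\cup R\subseteq X$, the points of $T\cap K$ are blue, and those of $T\setminus K$ are red.*

**Proof:** Choose $0<\nu\le\kappa/4$ so small that $E_B=D\cap\{f_B\ge2\nu\}$ and $E_R=D\cap\{f_R\ge2\nu\}$ both have positive volume. They cover $D$ up to a null set. Let $K$ consist of $E_B\setminus E_R$ and half the volume of $E_B\cap E_R$.

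Extend the sample to an infinite independent sequence. Let $N_1,N_2$ be independent Poisson variables of means $n/2$ and $3n/2$, and let $X$ be the first $N_1+N_2$ points. Among the first $N_1$ points, put a blue $x\in K$ in $T$ with probability $2\nu/f_B(x)$, and a red $x\in D\setminus K$ with probability $2\nu/f_R(x)$. Set $G=X\setminus T$. The claims follow from Poisson thinning, since whp $N_1\le n\le N_1+N_2$. □

For the lower bounds we count violations only in $T$, colored by $K$, and we allow every point of $X$ as a center.

Put $\varepsilon=8^{-d}/2$, and let $\varphi_s(z)$ be the fraction of $\mathbb B(z,s)$ occupied by $K$. Call $z$ a *site of scale $s$* if $\mathbb B(z,2s)\subseteq D$ and $\varphi_s(z)=\varepsilon$.

**Proposition 2.2** *There is $s_0\in(0,1/4]$ such that for every $s\le s_0$ there are $\Omega(s^{-(d-1)})$ sites of scale $s$ at pairwise distance at least $12s$.*

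**Proof:** Take a closed ball $D'\subset D$ in which both $K$ and its complement have positive volume. Let $E_u=\{z\in D'\cap K:z+u\in D'\setminus K\}$. By Fubini's theorem $\int\operatorname{vol}E_u\,du>0$, so we can fix $u\ne0$ with $\operatorname{vol}E_u>0$. By the Lebesgue density theorem, for all small $s$ the set

$$E=\{z\in E_u:\varphi_s(z)>\varepsilon>\varphi_s(z+u)\}$$

has at least half the volume of $E_u$.

Choose a maximal family of points of $E$ whose projections on $u^\perp$ are at least $12s$ apart. The cylinders of radius $12s$ and direction $u$ about these points cover $E$, so there are $\Omega(s^{-(d-1)})$ of them. Since $\varphi_s$ is continuous, each segment $[z,z+u]$ with $z$ in the family contains a site. □

Move a site of scale $s$ to the origin and rescale by $1/s$. We obtain a *unit model* with parameter $\lambda=\nu ns^d$:

- $T$ has intensity $\lambda$ on $\mathbb B(0,2)$;
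- $X$ has intensity at most $\Lambda\lambda$;
- $K$ occupies an $\varepsilon$ fraction of $\mathbb B(0,1)$.

For $A\ge4$, let $W_A$ be the least number of violations in $T\cap\mathbb B(0,2)$, over all $S\subseteq X$ and $\alpha\in[2,A]$. The variable $W_4$ depends only on the processes inside $\mathbb B(0,6)$. It is therefore independent across the sites of Proposition 2.2.

Small values of $\lambda$ are easy to handle.

**Proposition 2.3** *Fix $\lambda_0$. In every unit model with $\lambda\le\lambda_0$, we have $\Pr[W_4\ge1]=\Omega(\lambda^2)$.*

**Proof:** With probability $\Omega(\lambda^2)$, the ball $\mathbb B(0,1)$ contains one blue and one red point of $T$, and $X$ has no other point in $\mathbb B(0,5)$. Any allowed ball containing the blue point is then centered at one of the two. Its radius is at least 2, so it also contains the red point. □

## 3 An $\Omega(n^\beta)$ lower bound

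We first show that $W_A=\Omega(\lambda^\beta)$ whp in a unit model, and then combine the scales. Until Section 3.1, we fix $A\ge4$, and constants depend only on $d,A,\Lambda$. Limits are taken as $\lambda\to\infty$, uniformly over unit models. All pairs $(S,\alpha)$ have $S\subseteq X$ and $\alpha\in[2,A]$, and violations are counted in $T\cap\mathbb B(0,2)$.

Let $a>0$ be a sufficiently small constant. Fix finitely many orthonormal *frames* at the origin, so that every unit vector is within $a$ of the last axis vector of some frame. In a frame write $x=(x',x_d)$, and put

$$Q=[-a,a]^{d-1},\qquad Z=Q\times(1/4,3/2)\subset\mathbb B(0,2).$$

Let $\mathcal G$ be the class of 1-Lipschitz functions $g:Q\to[2/5,5/4]$ for which $|y|^2/2-g(y)$ is convex.

**Proposition 3.1** *Whp, for every $(S,\alpha)$ with at most $\lambda^\beta$ violations there are a frame and $g\in\mathcal G$ with $U(S,\alpha)\cap Z=\{x\in Z:x_d>g(x')\}$.*

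**Proof:** Fix finitely many balls of radius $1/8$ in $\mathbb B(0,1)$, so that every ball of radius $1/4$ in $\mathbb B(0,1)$ contains one of them. By the choice of $\varepsilon$, at least half of each lies outside $K$. Whp each contains more than $\lambda^\beta$ red points, and $\mathbb B(0,1)$ contains more than $\lambda^\beta$ blue points. Assume this.

Then $U=U(S,\alpha)$ meets $\mathbb B(0,1)$. It misses $\mathbb B(0,1/2)$, since otherwise it would contain a ball of radius $1/4$ inside $\mathbb B(0,1)$. So $\tau=\operatorname{dist}(0,U)$ lies in $[1/2,1)$. Every $w\in S$ has $|w|\ge\tau+\alpha$, with equality for some $w^*$. Choose a frame whose last axis vector is within $a$ of $w^*/|w^*|$. In the rest of this proof, implied constants do not depend on $a$.

The set $S'=\{w\in S:|w'|\le1/2,\ w_d>0\}$ contains $w^*$. For $w\in S'$ and $y\in Q$, put

$$g_w(y)=w_d-\sqrt{\alpha^2-|y-w'|^2}.$$

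Since $|y-w'|\le1$ and $\alpha\ge2$, the gradient and Hessian of $g_w$ have norm at most 1. Also

$$w_d\ge\sqrt{(\tau+\alpha)^2-1/4}\ge\alpha+2/5.$$

Hence $g_w\ge2/5$, and $\mathbb B(w,\alpha)\cap Z$ is the part of $Z$ strictly above the graph of $g_w$. As $g_{w^*}=\tau+O(a)$, the function $g=\min_{w\in S'}g_w$ belongs to $\mathcal G$.

It remains to show that the other centers add nothing. Let $w\in S$ and $x\in Z\cap\mathbb B(w,\alpha)$, with $x_d\le g_{w^*}(x')$. Then $\tau\le|x|\le\tau+O(a)$. If $\psi$ is the angle between $x$ and $w$, then

$$\alpha^2>(|w|-|x|)^2+2|w||x|(1-\cos\psi),\qquad |w|-|x|\ge\alpha-O(a).$$

So $\psi=O(\sqrt a)$. The vector $x$ makes an angle $O(a)$ with the last axis, and $|w|\le A+2$. Thus $w\in S'$. □

The function $g$ just found depends on the sample. Next we replace it by one that does not. Put $h=\lambda^{-2/(d+1)}$, so that

$$\lambda h=h^{-(d-1)/2}=\lambda^\beta.$$

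Given a frame and $g\in\mathcal G$, let $\operatorname{Err}(g)$ be the symmetric difference of $K\cap Z$ and $\{x\in Z:x_d>g(x')\}$.

We use a theorem of Bronshtein [2] (see [12, Corollary 2.7.10]). For a fixed cube in $\mathbb R^m$ and fixed $M$, the convex $M$-Lipschitz functions with values in $[-M,M]$ can be covered by $\exp(O(h^{-m/2}))$ balls of radius $h$ in the supremum norm.

**Proposition 3.2** *There is a constant $C_0$ with the following property. If $\operatorname{vol}\operatorname{Err}(g)>C_0h$ for all frames and all $g\in\mathcal G$, then whp $W_A>\lambda^\beta$.*

**Proof:** By Bronshtein's theorem, $\mathcal G$ has an $h$-net $\mathcal N\subseteq\mathcal G$ of size at most $\exp(C_1\lambda^\beta)$. Put $C_0=8C_1+10$.

For $\tilde g\in\mathcal N$, remove from $\operatorname{Err}(\tilde g)$ the points with $|x_d-\tilde g(x')|\le h$. What remains has volume at least $(C_0-2)h$, and lies in $\operatorname{Err}(g)$ whenever $\|g-\tilde g\|_\infty\le h$. By the Chernoff bound, it contains at most $\lambda^\beta$ points of $T$ with probability at most $\exp(-(C_1+1)\lambda^\beta)$.

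A union bound over the net and the frames shows that whp every $\operatorname{Err}(g)$ contains more than $\lambda^\beta$ points of $T$. Now apply Proposition 3.1. □

We may therefore fix a frame and a *nonrandom* $g\in\mathcal G$ with $\operatorname{vol}\operatorname{Err}(g)\le C_0h$. Put

$$\Gamma=8/a,\qquad \sigma=L\sqrt h,\qquad H=2\Gamma\sigma^2,$$

where $L$ is a constant chosen below. A *window* is a ball $\mathbb B(o,2\sigma)$, together with a unit vector $v$ and an orthonormal basis $e_1,\dots,e_{d-1}$ of $v^\perp$. For large $\lambda$ it contains the following $2d-1$ disjoint *pieces*, where $\xi\perp v$ and $1\le j\le d-1$:

$$P_0=\Big\{o+\xi+\eta v:\ |\xi|<\tfrac{\sigma}{4\sqrt d},\ H<\eta<2H\Big\},$$

$$P_{\pm j}=\Big\{o+\xi-\eta v:\ |\xi\mp\sigma e_j|<\tfrac{\sigma}{4\sqrt d},\ H<\eta<2H\Big\}.$$

A window is *good* if at least half of $P_0$ lies in $K$, and at least half of each $P_{\pm j}$ lies outside $K$.

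**Proposition 3.3** *For a suitable constant $L$, there are $N=\Theta(\sigma^{-(d-1)})$ good windows in $Z$ whose centers $o_1,\dots,o_N$ have projections on $Q$ at pairwise distance at least $4\sigma$.*

**Proof:** For $q\in Q/4$, let $y_q$ minimize $g(y)+\frac\Gamma2|y-q|^2$ over $Q$. Comparison with $y=q$ gives $|y_q-q|\le2/\Gamma=a/4$, so $y_q\in Q/2$. Put

$$p_q=\Gamma(q-y_q),\qquad \ell_q(y)=g(y_q)+\langle p_q,y-y_q\rangle.$$

Minimality gives $g(y)\ge\ell_q(y)-\frac\Gamma2|y-y_q|^2$. Convexity of $|y|^2/2-g$ gives an affine $\ell$ with $\ell(y_q)=g(y_q)$ and $g(y)\le\ell(y)+\frac12|y-y_q|^2$. Since $y_q$ is an interior point, these two bounds force $\ell=\ell_q$. Hence

$$|g(y)-\ell_q(y)|\le\tfrac\Gamma2|y-y_q|^2\qquad(y\in Q).\tag{1}$$

Suppose $\rho=|y_q-y_{\tilde q}|\le a/2$. We claim that $|q-\tilde q|\le4\rho$. If $\rho=0$, then (1) gives $p_q=p_{\tilde q}$, so $q=\tilde q$. Otherwise (1) gives $|\ell_q-\ell_{\tilde q}|\le\frac52\Gamma\rho^2$ on the ball of radius $\rho$ about $y_q$. So $|p_q-p_{\tilde q}|\le\frac52\Gamma\rho$, and the claim follows from $q=y_q+p_q/\Gamma$.

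Let $q$ range over a grid of spacing $16\sigma$ in $Q/4$. We obtain $\Theta(\sigma^{-(d-1)})$ points $y_q$ that are at least $4\sigma$ apart. For each, place a window at $o=(y_q,g(y_q))$, with $v$ the upward normal to the graph of $\ell_q$. These windows are disjoint and lie in $Z$.

Every point of a piece is at vertical distance more than $H$ from the graph of $\ell_q$. By (1), $|g-\ell_q|\le H$ over the window. So $P_0$ lies above the graph of $g$, and the other pieces lie below it.

Each piece has volume $c_1\sigma^{d+1}$, with $c_1$ independent of $L$. A window that is not good therefore contains volume at least $c_1\sigma^{d+1}/2$ of $\operatorname{Err}(g)$. The number of such windows is at most

$$\frac{2C_0h}{c_1\sigma^{d+1}}=\frac{2C_0}{c_1L^2}\,\sigma^{-(d-1)}.$$

For a large constant $L$, this is less than half of all the windows. □

Fix $L$ and these windows, and write $v_i$ for the vector of window $i$. Note that $\lambda\sigma^{d+1}=L^{d+1}$ is constant and $N=\Theta(\lambda^\beta)$.

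A window is *armed* if $P_0$ contains a blue point of $T$ and each $P_{\pm j}$ contains a red point of $T$. Each of our windows is armed with probability $\Omega(1)$. For a large constant $C_2$, define

$$\Omega_i(\alpha)=\{o_i+\zeta+\rho v_i:\ \zeta\perp v_i,\ |\zeta|\le C_2\sigma,\ |\rho-\alpha|\le C_2\sigma^2\}.$$

This set has volume $O(\sigma^{d+1})=O(1/\lambda)$.

**Proposition 3.4** *If window $i$ is armed and contains no violation of $(S,\alpha)$, then $S$ meets $\Omega_i(\hat\alpha)$ whenever $|\hat\alpha-\alpha|\le\sigma^2$.*

**Proof:** Translate so that $o_i=0$. Let $u\in P_0$ be blue, and take $w\in S$ with $|u-w|<\alpha$. Write $w=\zeta+\rho v_i$ with $\zeta\perp v_i$, and note that $|w|\le A+1$. Choose $j$ and a sign with $\langle\pm e_j,\zeta\rangle\ge|\zeta|/\sqrt d$, and let $r\in P_{\pm j}$ be red.

Since $|r-w|\ge\alpha>|u-w|$, we have $\langle r-u,w\rangle<|r|^2/2<2\sigma^2$. Now $r-u=\xi-\eta v_i$, where $\xi\perp v_i$, $|\xi\mp\sigma e_j|<\sigma/(2\sqrt d)$ and $2H<\eta<4H$. Therefore

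$$\frac{\sigma|\zeta|}{2\sqrt d}-\eta\rho<2\sigma^2.$$

This gives both $|\zeta|=O(\sigma)$ and $\rho>-1$.

It follows that $\langle u,w\rangle$ and $\langle r,w\rangle$ are $O(\sigma^2)$. So $|u-w|^2$ and $|r-w|^2$ both equal $\rho^2+O(\sigma^2)$, and $\alpha^2$ lies between them. Since $\rho>-1$ and $\alpha\ge2$, we get $\rho=\alpha+O(\sigma^2)$. □

Different sets $\Omega_i(\alpha)$ can overlap. For instance, if the boundary is a sphere of radius $\alpha$, they can all contain its center. We must show that no single point of $X$ serves too many windows. Put

$$\mathcal A=\{2+j\sigma^2:j=0,1,\dots\}\cap[2,A],\qquad\theta=\sigma^{1/(4d)},\qquad b=\lceil4(\theta/\sigma)^{d-1}\rceil.$$

A point of $\mathbb R^d$ is *heavy* if, for some $\alpha\in\mathcal A$, it lies in more than $b$ of the sets $\Omega_i(\alpha)$. The set of heavy points is nonrandom.

**Proposition 3.5** *Whp $X$ contains no heavy point.*

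**Proof:** Call an ordered triple $(i,j,l)$ *spread* if $o_i,o_j,o_l$ are pairwise more than $\theta$ apart. For a spread triple we bound the volume of

$$Y=\bigcup_{\alpha\in\mathcal A}\big(\Omega_i(\alpha)\cap\Omega_j(\alpha)\cap\Omega_l(\alpha)\big).$$

Assume $Y\neq\emptyset$. If $w\in Y$ arises from the radius $\alpha$, then

$$|w-o_m-\alpha v_m|=O(\sigma),\qquad|w-o_m|^2=\alpha^2+O(\sigma^2)\qquad(m=i,j,l).\tag{2}$$

The first estimate gives $|o_i-o_j+\alpha(v_i-v_j)|=O(\sigma)$, so $|v_i-v_j|\ge\theta/(2A)$. If another point of $Y$ arises from $\tilde\alpha$, subtraction gives $|\alpha-\tilde\alpha|=O(\sigma/\theta)$. Hence $Y$ has diameter $O(\sigma/\theta)$.

By the second estimate, moving $o_i,o_j,o_l$ by $O(\sigma^2)$ puts them on the sphere of radius $\alpha$ about $w$. The new triangle has sides at least $\theta/2$ and circumradius at most $A$, so its area is at least $\theta^3/(32A)$. Since $\sigma^2=o(\theta^3)$, the original triangle also has area $\Omega(\theta^3)$.

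Now subtract the second estimates in (2) from one another. As $w$ ranges over $Y$, each of $\langle w,o_j-o_i\rangle$ and $\langle w,o_l-o_i\rangle$ stays in an interval of length $O(\sigma^2)$. So the projection of $Y$ on the plane of the triangle has area $O(\sigma^4/\theta^3)$. Using the diameter bound in the other $d-2$ directions,

$$\operatorname{vol}Y=O(\sigma^{d+2}\theta^{-(d+1)}).$$

By packing, at most $(\theta/\sigma)^{d-1}\le b/4$ window centers lie within $\theta$ of any given one. A heavy point therefore belongs to $Y$ for at least $b^3/4$ spread triples. Since $N/b=O(\theta^{-(d-1)})$, the expected number of heavy points of $X$ is

$$O\big(\lambda\,(N/b)^3\,\sigma^{d+2}\theta^{-(d+1)}\big)=O(\sigma\theta^{-(4d-2)})=O(\theta^2)=o(1).\qquad\square$$

The last tool is a tail bound of Gavinsky, Lovett, Saks and Srinivasan [7, Theorem 1.1]. Let $I_1,\dots,I_N$ be $\{0,1\}$-valued functions of independent variables, each variable being used by at most $m$ of the functions. If their average expectation is $\bar p$, then for $\gamma>0$,

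$$\Pr\Big[\sum_iI_i\le(\bar p-\gamma)N\Big]\le e^{-2\gamma^2N/m}.$$

**Proposition 3.6** *In a unit model, whp $W_A=\Omega(\lambda^\beta)$.*

**Proof:** By Proposition 3.2 we may assume that $g$ and the windows exist. Fix $\hat\alpha\in\mathcal A$. Let $I_i$ indicate that window $i$ is armed and that $X$ has no non-heavy point in $\Omega_i(\hat\alpha)$. This set is disjoint from window $i$ and has volume $O(1/\lambda)$. Hence $\mathbb EI_i\ge p$ for a constant $p>0$.

The variable $I_i$ depends only on the processes in the union of window $i$ and the non-heavy part of $\Omega_i(\hat\alpha)$. Each point of space lies in at most $b+1$ of these $N$ regions. The restrictions of $(T,G)$ to the cells of the partition that they generate are independent. Therefore

$$\Pr\Big[\sum_iI_i\le pN/2\Big]\le\exp\Big(-\frac{p^2N}{2(b+1)}\Big)=\exp\big(-\Omega(\theta^{-(d-1)})\big).$$

Since $|\mathcal A|=O(\theta^{-8d})$, whp the sum exceeds $pN/2$ for every $\hat\alpha\in\mathcal A$. Assume this, and assume the conclusion of Proposition 3.5.

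Given $(S,\alpha)$, choose $\hat\alpha\in\mathcal A$ within $\sigma^2$ of $\alpha$. More than $pN/2$ windows are armed and have $X\cap\Omega_i(\hat\alpha)=\emptyset$. By Proposition 3.4, each of these disjoint windows contains a violation. □

### 3.1 The main theorems

We return to the sample. Constants may now depend on the distribution.

**Theorem 3.7** *Let $d\ge2$ and suppose that the classes touch. There is $c_2>0$ such that, for every $\omega\to\infty$, whp*

$$V(\alpha)\ge c_2\Phi(\alpha)\quad\text{for all }\alpha\ge\omega n^{-2/(d+1)}.$$

**Proof:** Use the coupling of Proposition 2.1. Consider the scales $s=2^{-j}s_0$ for $j\ge0$. Scale $s$ handles the radii in $[2s,4s]$. It has $m_s=\Omega(s^{-(d-1)})$ independent sites, each with parameter $\lambda=\nu ns^d$, and their violations are distinct.

Let $q(\lambda)\to0$ bound the failure probability in Proposition 3.6 for $A=4$. Choose $\lambda_0$ so that $q(\lambda)\le1/16$ for $\lambda\ge\lambda_0$.

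*Scales with $\lambda\ge\lambda_0$.* At least half of the sites fail with probability at most $(4q(\lambda))^{m_s/2}\le2^{-m_s}$. The right side is summable over the scales. For each fixed scale the left side tends to zero as $n\to\infty$. By dominated convergence, whp at every such scale most sites succeed. They force

$$\Omega(m_s\lambda^\beta)=\Omega((n/s)^\beta)$$

violations.

*Scales with $\lambda<\lambda_0$.* Proposition 2.3 and the Chernoff bound give $\Omega(m_s\lambda^2)=\Omega(n^2s^{d+1})$ violations, except with probability $\exp(-\Omega(n^2s^{d+1}))$. We need only the scales with $4s\ge\omega n^{-2/(d+1)}$. For these, the failure probabilities sum to $o(1)$.

*Large radii.* Let $\Delta\ge4s_0$ exceed the diameter of the support. Apply Proposition 3.6 at one site of scale $s_0$, with $A=\Delta/s_0$. It gives $\Omega(n^\beta)$ violations for all $\alpha\in[4s_0,\Delta]$. Finally, $V(\alpha)=V(\Delta)$ for $\alpha>\Delta$. □

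Thus a solution with few violations must use a tiny radius. At such a radius, most blue points can be covered only by themselves.

**Theorem 3.8** *Let $d\ge2$ and suppose that the classes touch. There are $c,C>0$ such that, if $t=t(n)\to\infty$ and $t\le cn^\beta$, then whp*

$$k_t\ge n_b-C(n^2t^d)^{1/(d+1)}=(1-o(1))\,n_b.$$

*Moreover, for every $\omega\to\infty$, whp $k_0\ge n_b-\omega n^{2/(d+1)}$.*

**Proof:** Put $c=c_2/2$ and $\alpha_t=(2t/(c_2n^2))^{1/(d+1)}$. By Theorem 3.7, whp every $\alpha\ge\alpha_t$ has $V(\alpha)\ge\min(2t,c_2n^\beta)>t$. So a pair $(S,\alpha)$ with at most $t$ violations has $\alpha<\alpha_t$. Each blue point outside $S$ is then a violation or lies within $\alpha_t$ of another sample point.

Because the density is bounded, the number of pairs of sample points within distance $\alpha_t$ has mean $O(n^2\alpha_t^d)$ and variance $O(n^2\alpha_t^d+n^3\alpha_t^{2d})$. By Chebyshev's inequality, it is whp $O(n^2\alpha_t^d)=O((n^2t^d)^{1/(d+1)})$. This quantity dominates $t$, which proves the inequality.

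For $t\le cn^\beta$ the subtracted term is $O(n^{1-(d-1)/(d+1)^2})=o(n)$, while whp $n_b=\Theta(n)$. For the last claim, use $k_0\ge k_t$ with $t\to\infty$ slowly enough. □

### 3.2 Special case of a flat boundary

Let the points be uniform in $[-1,1]^d$, and blue exactly when $x_d>0$. These classes touch. We show that they attain our lower bounds.

**Proposition 3.9** *For this distribution, $\mathbb EV(\alpha)=O(\Phi(\alpha))$ for $0<\alpha\le1/4$. At $\alpha=1/4$ there is a choice of $S\subseteq B$ whose size and number of violations both have expectation $O(n^\beta)$.*

**Proof:** Let $S_0$ consist of the blue points that have no red point at distance less than $\alpha$. Then $(S_0,\alpha)$ has at most as many violations as there are red–blue pairs at distance less than $\alpha$. The expected number of such pairs is $O(n^2\alpha^{d+1})$. This settles the case $\alpha=O(n^{-1/d})$.

For larger $\alpha$, put $h=(n\alpha^{(d-1)/2})^{-2/(d+1)}$. We may assume $h\le\alpha/4$. Let $S$ consist of all points with $\alpha\le x_d\le\alpha+h$, together with a maximal $\alpha$-separated subset of the points with $x_d\ge\alpha$. No red point is covered, and every point with $x_d\ge\alpha$ is covered.

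A blue point at height $\eta\in[2h,\alpha)$ is covered by any point of the layer $\alpha\le x_d\le\alpha+h$ within horizontal distance $\sqrt{\alpha\eta}/2$. So it is uncovered with probability at most

$$\exp\big(-\Omega(nh(\alpha\eta)^{(d-1)/2})\big)=\exp\big(-\Omega((\eta/h)^{(d-1)/2})\big).$$

Integrate over $\eta$, and add the blue points below height $2h$. The expected number of violations is $O(nh)=O((n/\alpha)^\beta)$. Also $\mathbb E|S|=O(nh+\alpha^{-d})$. □

**Theorem 3.10** *For this distribution and every $\delta>0$, there are $c',C'>0$ such that, for large $n$, each of the following holds with probability at least $1-\delta$.*

1. *For any given integer $0\le t\le n^\beta$, we have $k_t\le n_b-c'(n^2(t+1)^d)^{1/(d+1)}$.*
2. *For all $t\ge C'n^\beta$, we have $k_t\le C'n^\beta$.*

**Proof:** Part 2 follows from Proposition 3.9 and Markov's inequality.

For part 1, take $\alpha=\gamma((t+1)/n^2)^{1/(d+1)}$ with $\gamma>0$ a small constant. By Markov's inequality, with probability at least $1-\delta/2$ at most $t$ blue points lie outside $S_0$.

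Pack $\Theta(\alpha^{-d})$ equal cubes of diameter less than $\alpha$ and side $\Theta(\alpha)$ into the region $x_d\ge\alpha$. All their sample points belong to $S_0$. Since $n\alpha^d=o(1)$, each cube contains at least two points with probability $\Theta(n^2\alpha^{2d})$. These events are negatively correlated, as multinomial counts are negatively associated. By Chebyshev's inequality, whp $\Omega(n^2\alpha^d)$ of them occur.

Delete from $S_0$ all but one point in each occupied cube. Every point of $S_0$ remains covered, so there are still at most $t$ violations. □

**Remark:** In Proposition 3.9 with $\alpha=1/4$, give each uncovered blue point its own ball of a second, very small radius. This yields a cover with no violations and expected size $O(n^\beta)$. So for this distribution, two radii suffice to avoid the collapse.

## 4 Applications to Classification

The classifier of [4] declares a new point red whenever its distance from $S$ is at least $\min_{v\in R}\operatorname{dist}(v,S)$. The next statement holds however the other points are treated, and however $S$ is computed.

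**Corollary 4.1** *Let $d\ge2$ and suppose that the classes touch. For every $\omega\to\infty$, whp both of the following hold.*

1. *For every class cover $S$, the classifier declares a fresh point red with probability at least $1-\omega n^{-\beta}$.*
2. *For every $S\subseteq B$ and $\alpha$ with at most $cn^\beta$ violations, where $c$ is as in Theorem 3.8, a fresh point lies in $U(S,\alpha)$ with probability $O(n^{-(d-1)/(d+1)^2})$.*

**Proof:** A fresh point lies in $U(S,\alpha)$ with probability $O(n\alpha^d)$. For part 1, take $\alpha=\min_{v\in R}\operatorname{dist}(v,S)$. This pair has no violations, so Theorem 3.7 gives $\alpha<\omega^{1/(2d)}n^{-2/(d+1)}$. For part 2, use the bound $\alpha<\alpha_t$ from the proof of Theorem 3.8, with $t=cn^\beta$. □

In particular, the error of the classifier tends to the probability of the blue class. It is therefore inconsistent for every noise-free target whose classes touch. For the halved cube its error tends to $1/2$, although a hyperplane makes no errors.

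The bounds also apply to two variants suggested in [4]. In the first, each color has its own cover. Theorem 3.8 then applies to every color that touches the union of the others.

In the second, one covers $B$ with $k$ balls and counts the pairs consisting of a ball and a red point inside it. Each red violation contributes a pair. So if the classes touch and $k\le(1-\gamma)n_b$ for a fixed $\gamma>0$, whp there are $\Omega(n^\beta)$ pairs.

## 5 Conclusions and Open Problems

For samples in fixed dimension, the class cover optimum is bounded when the supports are disjoint, and is $(1-o(1))n_b$ when the classes touch. To first order, it does not distinguish a flat, noise-free boundary from random labels. A relaxation that escapes this with a single radius must tolerate $\Omega(n^\beta)$ violations. We have not addressed the conjecture of [4] that the least number of violations can be approximated efficiently.

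The assumption $d\ge2$ is needed. If the blue points lie in $(0,1]$ and the red points in $[-1,0]$, the largest blue point alone is a class cover. Our constants depend on $d$, and the proof uses the curvature of Euclidean balls. It would be interesting to treat growing dimension and polyhedral norms.

Finally, suppose that the density vanishes at the boundary between the classes like a power of the distance to it. This case lies between touching and separated classes. For which powers does the collapse occur?
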